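# A Short Proof of the Regret Bound for Learning $(s,S,\boldsymbol p)$ Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the pricing and inventory problem in which every order carries a fixed cost and neither the demand curve nor the noise distribution is known. Chen, Simchi-Levi, Wang and Zhou (2022) proved that an optimistic algorithm has $\widetilde O(\sqrt T)$ regret against the best $(s,S,\boldsymbol p)$ policy. Their analysis shows that a dynamic program (DP) is stable under changes of the demand model, using both the Wasserstein and the Kolmogorov distance. We give a short, self-contained proof for the same algorithm and the same bound. It rests on one observation: up to a sign and a linear term, the profit-to-go function computed by the algorithm is monotone. Its total variation is therefore controlled by its two boundary values, which are known. A one-period comparison in Kolmogorov distance then replaces the stability analysis. The proof also sharpens the leading term and covers the variant with infrequent updates.

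**Keywords:** dynamic pricing • inventory control • fixed ordering cost • regret • bounded variation

## 1. Introduction

When each order carries a fixed cost, a retailer replenishes occasionally and uses price to manage its stock in between. The $(s,S,\boldsymbol p)$ policy of Thomas (1974) formalizes this practice, and Chen and Simchi-Levi (2004a, b) established its optimality when the demand model is known.

Chen, Simchi-Levi, Wang and Zhou (2022), henceforth CSWZ, showed how to learn such a policy. Before each replenishment, their algorithm solves a DP built from an optimistic demand curve and an empirical distribution of residuals. The solution of this DP is hard to analyze because it jumps at the reorder point, and the atoms of the empirical distribution copy the jump to higher inventory levels. This paper shows that all these jumps have the same sign, and that this makes the regret analysis short.

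### 1.1. Main Results and Contributions

**1.1.1. The Same Guarantees with a Shorter Proof.** We prove both regret theorems of CSWZ for their algorithms and their tuning, including the stated dependence on the parameters (Theorems 1 and 2). Their proof of the first theorem passes through fifteen auxiliary statements. Ours uses one proposition and four lemmas, all proved here. In the leading term of that theorem, the exponent of $\overline S/\underline d$ also drops from $7/2$ to $5/2$.

**1.1.2. Bounded Variation in Place of DP Stability.** CSWZ prove an approximate Lipschitz property and then compare value functions across models, both for optimized and for fixed prices (their Lemmas 8–10 and Corollaries 2–4). We never compare two value functions. Lemma 3 bounds the variation of the fitted function by a deterministic induction. The resulting one-period inequality gives both optimism and the regret along the implemented trajectory.

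**1.1.3. One Distance and One Concentration Inequality.** For functions of bounded variation, the Kolmogorov distance suffices. We need neither Kantorovich–Rubinstein duality, nor the Fournier–Guillin theorem, nor the Dvoretzky–Kiefer–Wolfowitz inequality. Azuma's inequality is the only concentration result used.

### 1.2. Literature Review

**1.2.1. Literature on Learning Inventory Policies.** The closest work is CSWZ, to whom the model, algorithms and original theorems are due. We know of no other proof of their theorems. Our comparisons refer to their published article; we have not consulted its online appendix.

Related papers address different problems. Yuan et al. (2021) and Hao et al. (2026) learn $(s,S)$ policies online without pricing. Xie et al. (2024) and Fan et al. (2025) study offline learning with fixed costs. Chen, Li and Simchi-Levi (n.d.) learn prices between scheduled replenishments.

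**1.2.2. Literature on Sensitivity of Dynamic Programs.** The principle of matching a probability metric to the shape of a value function is developed by Müller (1997). Hinderer (2005) studies how Lipschitz bounds propagate through Bellman's equation. Lemma 3 is a one-sided induction of this kind, with the side chosen by the jump at the reorder point. Inequality (13) is a form of Koksma's inequality (Kuipers and Niederreiter 1974).

**1.2.3. Literature on Optimistic Learning.** Telescoping an optimistic value function along the observed trajectory is standard in reinforcement learning (Jaksch et al. 2010). Lemma 1 and the determinant argument for Theorem 2 follow Abbasi-Yadkori et al. (2011). CSWZ already use the Kolmogorov distance in their Lemma 7. The price-matching step in our Lemma 4 is suggested by the hypotheses of part 4 of their Lemma 8, and we claim no credit for it.

## 2. Problem Formulation

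In period $t=1,\dots,T$, a retailer holding inventory $x_t$ chooses a level $y_t\ge x_t$ and a price $p_t\in[0,1]$. Demand is $d_t=D_0(p_t)+\beta_t$. The $\beta_t$ are i.i.d. with mean zero, law $\mu_0$ and distribution function $F$. Shortages are backlogged, so $x_{t+1}=y_t-d_t$, and the profit is
$$\mathfrak r_t=-k\mathbf 1\{y_t>x_t\}-c(y_t-x_t)+p_td_t-h(x_{t+1}).$$
The costs $k,c>0$ and $h$ are known, whereas $D_0$ and $\mu_0$ are not. For a policy $\pi$, let $R_T(\pi)=T^{-1}\mathbb E\sum_t\mathfrak r_t$.

Put $g(y,p,d)=(p-c)d-h(y-d)$ and $g_t=g(y_t,p_t,d_t)$. Since $y_t-x_t=d_t+x_{t+1}-x_t$,
$$\sum_{t=1}^T\mathfrak r_t=\sum_{t=1}^Tg_t-k\,\#\{t:y_t>x_t\}-c(x_{T+1}-x_1).\tag{1}$$

### 2.1. The $(s,S,\boldsymbol p)$ Policies and Regret

An $(s,S,\boldsymbol p)$ policy, with $s\le S$, orders up to $S$ when $x_t<s$, orders nothing otherwise, and charges $\boldsymbol p(y_t)$. A *cycle* starts at level $S$ and lasts $\tau$ periods, until inventory falls below $s$. The average reward is
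$$r(s,S,\boldsymbol p)=\frac{\mathbb E\sum_{t\le\tau}g_t-k}{\mathbb E\tau}.\tag{2}$$
Let $\pi^*=(s^*,S^*,\boldsymbol p^*)$ maximize (2) over all such policies, with value $r^*$. For a learning policy $\pi$, define
$$\mathrm{Reg}=TR_T(\pi^*)-\sum_{t=1}^T\mathfrak r_t,\qquad\text{so that}\qquad \mathbb E\,\mathrm{Reg}=T\,(R_T(\pi^*)-R_T(\pi)).$$
We bound $\mathrm{Reg}$ both with high probability and in expectation.

### 2.2. Assumptions and Discussion

The assumptions and their labels are those of CSWZ.

- **(A1)** $D_0$ is continuous and decreasing, with $D_0(0)=\overline d_0$ and $D_0(1)=\underline d_0$.
- **(A2)** Almost surely, $D_0(p)+\beta\in[\underline d,\overline d]$ for all $p$, where $\underline d>0$. The law $\mu_0$ has a density bounded by $A$.
- **(A3)** $h$ is convex and $L'$-Lipschitz, with $L'\ge1$.
- **(B1)** $D_0(p)=\mathfrak D(\eta(p)\mid\theta_0)$ for a known model $\mathfrak D$, a known map $\eta:[0,1]\to\mathbb R^{\mathfrak d}$ and an unknown $\theta_0$.
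- **(B2)** $\|\eta(p)\|_2\le L$ for all $p$, $\eta$ is $L$-Lipschitz, and $D_0$ is $L^2$-Lipschitz.
- **(B3)** From the first $n$ observations, an oracle returns $\widehat\theta$ such that, with probability $1-O(T^{-2})$,
$$|\mathfrak D(\eta(p)\mid\widehat\theta)-D_0(p)|\le\gamma\sqrt{\eta(p)^\top\Lambda^{-1}\eta(p)}\quad\text{for all }p.$$
Here $\Lambda=I+\sum_{t\le n}\eta(p_t)\eta(p_t)^\top$, and $\gamma$ depends logarithmically on $T$.
- **(C1)** Known bounds $0<\underline s<\overline s\le\underline S<\overline S$ satisfy $s^*\in[\underline s,\overline s]$, $S^*\in[\underline S,\overline S]$ and $\overline S\ge\underline d$.

We make explicit three conventions that are tacit in CSWZ.

First, $T\ge3$ and $\overline d,L,\gamma\ge1$. The last three quantities are upper bounds and can always be enlarged. Some normalization is needed: the bound (7) vanishes with $\gamma$ although $\mu_0$ remains unknown, its logarithm must be positive, and for very small $\overline d$ the rule (4) may retain no data.

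Second, fitted demand curves are continuous in $p$, as they are in linear and generalized linear models. CSWZ use this when they assert that $\overline D_b$ below is continuous.

Third, the algorithm can be executed. Thus $x_1\le\underline S$, and the maximizers it calls for exist and are chosen measurably (see also Remark 1). In an epoch where its DP is undefined, such as the first, it may use any policy within the ranges of (C1).

## 3. The Algorithm of CSWZ

Time is divided into epochs $\mathcal B_1,\mathcal B_2,\dots$, each consisting of one cycle, with the last cut off at $T$. Let $b(t)$ be the epoch containing $t$, and let $n_b$ be the number of periods in epochs before $b$. Set
$$\nu=\overline S/\underline d,\qquad \ell=\mathfrak d\ln(TL^2),\qquad \kappa=2\nu^{3/2}\,\overline d\,\gamma\sqrt\ell .$$

### 3.1. Estimates of $D_0$ and $\mu_0$

Let $\widehat D_b$ and $\Lambda_b$ be the fitted curve and the matrix in (B3) after $n_b$ observations. Define
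$$\Delta_b(p)=\gamma\sqrt{\eta(p)^\top\Lambda_b^{-1}\eta(p)},\qquad \overline D_b(p)=\min\{\overline d_0,\ \underline d_0+L^2(1-p),\ \widehat D_b(p)+\Delta_b(p)\}.\tag{3}$$
The noise estimate $\widehat\mu_b$, with distribution function $\widehat F_b$, is the empirical law of the residuals $\widehat\beta_t=d_t-\widehat D_{b(t)}(p_t)$ over the *retained* periods
$$\mathcal E_{<b}=\{t\le n_b:\ \Delta_{b(t)}(p_t)\le\kappa/\sqrt b\}.\tag{4}$$

### 3.2. The Dynamic Program and the Algorithm

Given $s$ and $r$, let $\phi(x)=0$ for $x<s$. For $x\ge s$, let
$$\phi(x)=\sup_{p\in[0,1]}\Big\{(p-c)\overline D_b(p)+(c+L')\Delta_b(p)-r+\mathbb E_{\widehat\mu_b}\big[(\phi-h)(x-\overline D_b(p)-\beta)\big]\Big\}.\tag{5}$$
Put $\overline r_b(s,S)=\inf\{r:\phi(S)=k\}$, and write $\phi_b^{(s,S)}$ for the solution at this value of $r$.

**Algorithm 1** (CSWZ). In each epoch $b$:

1. Compute $\overline D_b$ and $\widehat\mu_b$.
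2. Choose $(s_b,S_b)\in[\underline s,\overline s]\times[\underline S,\overline S]$ to maximize $\overline r_b$.
3. Set $\phi_b=\phi_b^{(s_b,S_b)}$, and let $\boldsymbol p_b(x)$ attain the supremum in its equation (5).
4. Order up to $S_b$ and charge $\boldsymbol p_b(y_t)$ until inventory falls below $s_b$.

### 3.3. Regret Convergence

**Theorem 1.** *Let $C_1=\overline d(1+3/\underline d)$ and $b_0=4C_1^2\nu^3\gamma^2\ell$. In the setting of Section 2.2, Algorithm 1 satisfies*
$$\mathrm{Reg}\le O\Big(\nu^2\,\overline d\,(c+L'+1)\big[(A+1)\gamma\sqrt{\nu\ell T}+\min\{T,b_0\}\big]\Big)\tag{6}$$
*both with probability $1-O(T^{-1})$ and in expectation. In particular, in both senses,*
$$\mathrm{Reg}\le O\Big((\overline S/\underline d)^{7/2}(L'+A+1)^2(C_1+1)(\overline d+1)(c+L'+1)\,\gamma\sqrt{\mathfrak dT\ln(TL)}\Big).\tag{7}$$
*The $O(\cdot)$ notation hides only universal constants.*

Bound (7) is Theorem 1 of CSWZ, in which $C_1$ is a constant depending only on $\underline d$ and $\overline d$. It follows from (6) because $\min\{T,b_0\}\le\sqrt{Tb_0}$ and $\ell\le2\mathfrak d\ln(TL)$. Since $b_0$ is polylogarithmic in $T$, the first term of (6) dominates for large $T$.

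## 4. Regret Analysis

Section 4.1 bounds the estimation errors, Section 4.2 contains the main argument, and Section 4.3 sums over time. The three routine statements that come first are proved in the appendix. Throughout,
$$N=\lceil\nu\rceil\le2\nu,\qquad G=3N\overline d\,(c+L'+1),\qquad V=6NG.$$
Because $\overline S\le N\underline d$ and $\underline s>0$, epochs and cycles of $\pi^*$ last at most $N$ periods. Also $L'(\overline S+2\overline d)\le G$. Since $b_0=\kappa^2(1+3/\underline d)^2$, every $b\ge b_0$ satisfies
$$b\ge4\nu\qquad\text{and}\qquad\kappa/\sqrt b\le\min\{1,\underline d/3\}.\tag{8}$$

We write $\mathbb E_t$ for expectation given everything determined before $\beta_t$ is drawn. Azuma's (1967) inequality states that martingale differences with $|\xi_t|\le a$ satisfy, for each $n$,
$$\Pr\Big[\Big|\sum_{t\le n}\xi_t\Big|>a\sqrt{8n\ln T}\Big]\le2T^{-4}.\tag{9}$$

The first statement splits the regret by epoch. It also explains why $k$ does not appear in Theorem 1.

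**Proposition 1.** *(i) We have $|g-r^*|\le G$ on $[-\overline d,\overline S]\times[0,1]\times[0,\overline d]$, and $k\le NG$.*

*(ii) Let $Z_b=k+\sum_{t\in\mathcal B_b}(r^*-g_t)$. Then $Z_b\le V$ and $\mathrm{Reg}\le\sum_bZ_b+V$.*

### 4.1. Upper Bounds for Estimation Errors

Let $w_t=\min\{1,\Delta_{b(t)}(p_t)/\gamma\}$. The usual elliptical potential argument controls these widths.

**Lemma 1.** *We have $\sum_b\max_{t\in\mathcal B_b}w_t^2\le2\ell$, and $\sum_{t\le n}w_t\le\sqrt{2N\ell n}$ for every $n\le T$.*

Call an epoch $b\ge b_0$ *regular* if $|\widehat D_j-D_0|\le\Delta_j$ for all $j\le b$, the set $\mathcal E_{<b}$ is nonempty, and
$$\sup_z|\widehat F_b(z)-F(z)|\le\epsilon_b:=16(A+1)\gamma\sqrt{N\ell/n_b}.\tag{10}$$
Whether an epoch is regular is determined before its first demand is drawn.

**Lemma 2.** *With probability $1-O(T^{-1})$, every epoch $b\ge b_0$ is regular.*

Regularity has two immediate consequences. Each term of the minimum in (3) is at least $D_0(p)$, so
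$$D_0\le\overline D_b\le D_0+2\Delta_b,\tag{11}$$
and $\overline D_b$ takes values in $[\underline d_0,\overline d_0]$. Moreover, by (4) and (8), each retained residual is within $\underline d/3$ of the true noise. Hence (A1) and (A2) give, almost surely under both $\mu_0$ and $\widehat\mu_b$,
$$a+\beta\in[\underline d/2,\,2\overline d]\qquad\text{for all }a\in[\underline d_0,\overline d_0].\tag{12}$$

### 4.2. Bounded Variation Through DP Recursions

The next lemma is the key step. Its proof needs no estimate of the jump at $s$, of the exploration bonus, or of $\overline r_b$.

**Lemma 3.** *Let $b$ be regular and $\underline s\le s\le S\le\overline S$. Exactly one $r$ gives $\phi(S)=k$ in (5). The corresponding function $\phi=\phi_b^{(s,S)}$ has total variation at most $5NG$ on $J=[-2\overline d,S]$.*

*Proof.* By (12), each step of (5) lowers inventory by at least $\underline d/2$. As $S<s+N\underline d$, the recursion from $S$ has depth at most $2N$. Raising $r$ by $\delta$ therefore lowers $\phi(S)$ by an amount in $[\delta,2N\delta]$. This proves the first assertion.

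Choose $\sigma\in\{1,-1\}$ with $\sigma\phi(s)\ge0$. We claim that, for every $j\ge0$,
$$M_j(x):=\sigma\phi(x)+jL'x\quad\text{is nondecreasing on }(-\infty,\ s+j\underline d/2).$$
For $j=0$, the function vanishes on this interval. Assume the claim for $j$, and let $Q_p(x)$ be the expression in braces in (5).

If $x<s+(j+1)\underline d/2$, then $Q_p(x)$ evaluates $\phi$ only below $s+j\underline d/2$. Since $h$ is $L'$-Lipschitz, each function $\sigma Q_p(x)+(j+1)L'x$ is nondecreasing in this range. For $x\ge s$, the function $M_{j+1}$ is their supremum if $\sigma=1$ and their infimum if $\sigma=-1$, so it is nondecreasing too. It is also nondecreasing for $x<s$, and its jump at $s$ is $\sigma\phi(s)\ge0$. This proves the claim.

Thus $M_{2N}$ is monotone on $J$. Because $\phi(-2\overline d)=0$ and $\phi(S)=k$, its variation there is $\sigma k+2NL'|J|$. Removing the linear term, the variation of $\phi$ is at most $k+4NL'|J|$. This is at most $5NG$, since $k\le NG$ and $L'|J|\le G$. ∎

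If $Y$ and $Y'$ take values in a compact interval on which $f$ has total variation at most $V$, then
$$|\mathbb Ef(Y)-\mathbb Ef(Y')|\le V\sup_z|\Pr[Y\le z]-\Pr[Y'\le z]|.\tag{13}$$
Indeed, the supremum bounds the discrepancy on every half-line. For monotone $f$, the sets $\{f>v\}$ are half-lines intersected with the interval, and integration over $v$ gives (13). The general case follows from the Jordan decomposition.

By Lemma 3, $f=\phi_b^{(s,S)}-h$ has variation at most $5NG+G\le V$ on $J$. Since $F$ is $A$-Lipschitz, (10), (12) and (13) yield
$$\big|\mathbb E_{\widehat\mu_b}f(x-a-\beta)-\mathbb E_{\mu_0}f(x-a'-\beta)\big|\le V\big(\epsilon_b+A|a-a'|\big)\tag{14}$$
for all $x\in[s,S]$ and $a,a'\in[\underline d_0,\overline d_0]$. This holds for every data set that makes $b$ regular, so the dependence of $f$ on the data causes no difficulty. We now apply it twice.

**Lemma 4.** *For a period $t$ of a regular epoch $b$, let*
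$$X_t=r^*-g_t+\phi_b(y_t)-\phi_b(x_{t+1}).$$
*Then $|X_t|\le V$ and $\mathbb E_tX_t\le2V\big(\epsilon_b+(A+1)\gamma w_t\big)$.*

*Proof.* Proposition 1(i) and Lemma 3 give $|X_t|\le G+5NG\le V$. Write $\overline r=\overline r_b(s_b,S_b)$.

*The optimal policy.* Let $\phi=\phi_b^{(s^*,S^*)}$, and fix $x\in[s^*,S^*]$ and a price $p$. Since $\overline D_b(1)\le D_0(p)\le\overline D_b(p)$, continuity provides $p'\ge p$ with $\overline D_b(p')=D_0(p)>0$. Insert $p'$ in (5), drop the nonnegative bonus, and apply (14) with $a=a'=D_0(p)$. As $\overline r\ge\overline r_b(s^*,S^*)$, we obtain
$$\phi(x)+\overline r+V\epsilon_b\ \ge\ \mathbb E_{\mu_0}\big[g(x,p,d)+\phi(x-d)\big],\qquad d=D_0(p)+\beta .$$
Hold the data fixed and sum this inequality along an independent cycle of $\pi^*$. The values of $\phi$ telescope from $k$ to $0$, giving $k+(\overline r+V\epsilon_b)\mathbb E\tau\ge\mathbb E\sum_{t\le\tau}g_t$. By (2),
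$$r^*\le\overline r+V\epsilon_b.\tag{15}$$

*The implemented policy.* The price $p_t$ attains the supremum in (5) for $\phi_b(y_t)$. Put $\Delta=\Delta_b(p_t)$. By (11), $(p_t-c)\overline D_b(p_t)\le(p_t-c)D_0(p_t)+2\Delta$. Applying (14) with $a=\overline D_b(p_t)$ and $a'=D_0(p_t)$ gives
$$\phi_b(y_t)+\overline r\le\mathbb E_t[g_t+\phi_b(x_{t+1})]+V\epsilon_b+(2AV+c+L'+2)\Delta.\tag{16}$$
Add (15) and (16) and use $c+L'+2\le V$. The result is $\mathbb E_tX_t\le2V(\epsilon_b+(A+1)\Delta)$. If $\Delta\le\gamma$, this is the claim. Otherwise $w_t=1$, and the claim follows from $X_t\le V$. ∎

### 4.3. Putting It Together

Set $X_t=0$ outside regular epochs. Over a completed regular epoch, $\phi_b$ telescopes from $k$ to $0$, so $Z_b=\sum_{t\in\mathcal B_b}X_t$. If a regular epoch is cut off at $T$, there is an extra term $\phi_b(x_{T+1})\le V$. On the event of Lemma 2, at most $\min\{T,b_0\}$ epochs are not regular. Proposition 1(ii) then gives
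$$\mathrm{Reg}\le\sum_{t=1}^TX_t+V\big(\min\{T,b_0\}+2\big).$$

In a regular epoch, (8) implies $n_b\ge b-1\ge N$. Each of its periods therefore satisfies $t\le2n_b$, and so $\epsilon_b\le16(A+1)\gamma\sqrt{2N\ell/t}$. Apply (9) to $X_t-\mathbb E_tX_t$, followed by Lemmas 4 and 1. With probability at least $1-2T^{-4}$,
$$\sum_{t=1}^TX_t\le2V\sqrt{8T\ln T}+2V(A+1)\gamma\sum_{t=1}^T\Big(16\sqrt{2N\ell/t}+w_t\Big)=O\big(V(A+1)\gamma\sqrt{N\ell T}\big).$$
Since $N\le2\nu$ and $V\le72\nu^2\overline d(c+L'+1)$, this proves (6) with probability $1-O(T^{-1})$.

Finally, Proposition 1(ii) gives $\mathrm{Reg}\le V(T+1)$ almost surely. The failure event thus adds only $O(V)$ to the expectation, and Theorem 1 follows. ∎

**Remark 1.** Exact maximizers are unnecessary. If Steps 2 and 3 of Algorithm 1 are solved to within $1/T$, then (15) and (16) each gain a term $1/T$, and the regret bound grows by at most $2$.

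## 5. Extension: Infrequent DP Updates

CSWZ also give a variant that solves few DPs and replaces (C1) by a weaker condition.

- **(C1′)** Known bounds $0<\underline s<\overline S$ satisfy $s^*,S^*\in[\underline s,\overline S]$ and $\overline S\ge\underline d$.

**Algorithm 2** (CSWZ). Starting from $x_1\le\overline S$, run Algorithm 1 with these changes.

1. Maximize $\overline r_b$ over $\underline s\le s\le S\le\overline S$.
2. Update the estimates and the policy only if $b$ is a power of two or $\det\Lambda_b$ has at least doubled since the last update. The matrix $\Lambda_b$, which defines the widths in (4), is still maintained in every epoch.
3. If inventory exceeds $S_b$ before epoch $b$, charge price $0$ until it no longer does. These *clearance periods* belong to no epoch, and their data are not used.

**Theorem 2.** *With (C1′) in place of (C1), Algorithm 2 satisfies (7) both with probability $1-O(T^{-1})$ and in expectation. It makes $O(\mathfrak d\ln(TL))$ updates.*

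This recovers Theorem 2 of CSWZ. The argument of Section 4 applies because outdated confidence widths exceed current ones by a factor of at most $\sqrt2$. The appendix gives the details.

## 6. Conclusion and Future Research

The regret guarantees of CSWZ do not require a stability theory for their DP. It is enough that the fitted profit-to-go function has bounded variation, which follows from the sign of one jump and two boundary values. We have not determined the best dependence on $\overline S/\underline d$. Censored demand would also need a further idea, because the residuals in Lemma 2 are then not fully observed.

## Appendix. Remaining Proofs

### Proof of Proposition 1

(i) On the stated box, $\max g-\min g\le(1+c)\overline d+L'(\overline S+2\overline d)\le G$. It suffices to show that $r^*$ lies between these extremes. By (2), a cycle of $\pi^*$ satisfies
$$\mathbb E\sum_{t\le\tau}(g_t-r^*)=k.\tag{17}$$
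As $k>0$, we have $r^*\le\max g$.

Now lower the reorder point to $s^*-\overline d$, charging any fixed price at the new inventory levels. This extends every cycle by at least one period, and all added periods lie in the box. If $r^*<\min g$, the left side of (17) would strictly increase. The new policy would then have average reward above $r^*$, contradicting optimality. Hence $|g-r^*|\le G$, and (17) gives $k\le NG$.

(ii) Part (i) gives $Z_b\le2NG\le V$. Run $\pi^*$, completing the last cycle begun by time $T$. For each cycle, $\sum(g_t-r^*)-k$ has conditional mean zero by (17). Whether a cycle begins by time $T$ is determined beforehand, so the total over these cycles also has mean zero.

At most $N$ periods precede the first order, and at most $N$ follow $T$. The inventory at time $T+1$ is at least $-\overline d$. Thus (1) gives
$$TR_T(\pi^*)\le Tr^*+2NG+c(\overline d+x_1).$$
The algorithm orders at most once per epoch, so (1) also gives
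$$\sum_t\mathfrak r_t\ge Tr^*-\sum_bZ_b-c(\overline S-x_1).$$
Subtract, and use $2NG+c(\overline S+\overline d)\le V$. ∎

### Proof of Lemma 1

For $t\in\mathcal B_b$, we have $\Lambda_{b+1}\succeq\Lambda_b+\eta(p_t)\eta(p_t)^\top$. Since $w_t\le1$,
$$\det\Lambda_{b+1}\ge(1+w_t^2)\det\Lambda_b\ge2^{w_t^2}\det\Lambda_b .$$
The determinant starts at $1$. It never exceeds $(1+TL^2)^{\mathfrak d}$, which is at most $2^{2\ell}$ because $TL^2\ge3$. Taking the largest $w_t$ in each epoch proves the first bound. It follows that $\sum_tw_t^2\le2N\ell$, and Cauchy–Schwarz gives the second. ∎

### Proof of Lemma 2

*At least a fifth of the data is retained.* Fix $b\ge b_0$ and let $m=|\mathcal E_{<b}|$. By (8), $\kappa/(\gamma\sqrt b)\le1$. Every discarded period therefore has
$$w_t^2\ge\kappa^2/(\gamma^2b)\ge4\nu\ell/b.$$
By Lemma 1, at most $b/(2\nu)$ epochs contain such a period. Hence $m\ge b-1-b/2\ge b/4$, while at most $Nb/(2\nu)\le b\le4m$ periods are discarded. Thus $m\ge n_b/5>0$.

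*The retained residuals concentrate.* By (B3) and a union bound over sample sizes, $|\widehat D_j-D_0|\le\Delta_j$ for all $j$ with probability $1-O(T^{-1})$. Write $\widehat\beta_t=\beta_t+e_t$, where $e_t=D_0(p_t)-\widehat D_{b(t)}(p_t)$ is determined before $\beta_t$ is drawn.

Choose $z_i$ with $F(z_i)=i/T$ for $1\le i<T$. For fixed $b$ and $i$, the variables
$$\mathbf 1\{\Delta_{b(t)}(p_t)\le\kappa/\sqrt b\}\,\big(\mathbf 1\{\widehat\beta_t\le z_i\}-F(z_i-e_t)\big)$$
are martingale differences bounded by $1$. By (9), with probability at least $1-2/T$, their sums up to $n$ are at most $\sqrt{8n\ln T}$ in absolute value, simultaneously for all $b$, $i$ and $n$ up to $T$.

Suppose both events hold. Retained periods satisfy $|e_t|\le\gamma w_t$, and $F$ is $A$-Lipschitz. Taking $n=n_b$ and using Lemma 1,
$$m\,|\widehat F_b(z_i)-F(z_i)|\le\sqrt{8n_b\ln T}+A\gamma\sqrt{2N\ell n_b}.$$
Both distribution functions are monotone, so passing from the $z_i$ to all $z$ costs at most $1/T$. Therefore
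$$\sup_z|\widehat F_b(z)-F(z)|\le\big(5\sqrt8+1+5\sqrt2\,A\gamma\big)\sqrt{N\ell/n_b}\le\epsilon_b.\tag{18}$$
∎

### Proof of Theorem 2

Give the clearance periods their own i.i.d. noise sequence, which does not change the law of the process. Number the other periods consecutively, padding sums with zeros up to index $T$. Proposition 1(i) and Lemma 1 hold unchanged.

*Updates and clearance.* Since $\det\Lambda_b\le2^{2\ell}$, there are at most $2\ell+\log_2T+1=O(\ell)$ updates. Clearance occurs only after an update and lasts at most $N$ periods. Each such period adds $r^*-g_t\le G$ to the bound in Proposition 1(ii). As $\ell\le b_0$, the total addition is $O(V\min\{T,b_0\})$.

*Outdated estimates.* Let $u\le b$ be the latest update epoch. Then $u>b/2$ and $\det\Lambda_b<2\det\Lambda_u$. The eigenvalues of $\Lambda_u^{-1/2}\Lambda_b\Lambda_u^{-1/2}$ are at least $1$ and have product below $2$. Hence $\Lambda_b\preceq2\Lambda_u$, and $\Delta_u\le\sqrt2\,\Delta_b$.

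Define regularity for update epochs as before, requiring the confidence bounds only at update epochs. These bounds give $|e_t|\le\sqrt2\,\Delta_{b(t)}(p_t)$. The size of $e_t$ was used in two places. In (12), we still have $\sqrt2\,\underline d/3<\underline d/2$. In (18), the coefficient $5\sqrt2$ becomes $10$, which is still below $16$. So Lemmas 2 and 3 hold for update epochs.

*Summation.* Let $t\in\mathcal B_b$ with $u$ regular. The proof of Lemma 4, applied to the estimates of epoch $u$, gives $|X_t|\le V$ and
$$\mathbb E_tX_t\le2V\big(\epsilon_u+\sqrt2(A+1)\gamma w_t\big).$$
Moreover, $t\le Nb\le2Nu\le4Nn_u$, so $\epsilon_u\le32(A+1)\gamma N\sqrt{\ell/t}$. On the event of Lemma 2, $u$ is regular whenever $b\ge2b_0$. Summing as in Section 4.3 gives
$$\mathrm{Reg}\le O\Big(V\big[(A+1)\gamma N\sqrt{\ell T}+\min\{T,b_0\}\big]\Big)$$
with probability $1-O(T^{-1})$ and in expectation. Since $N\le2\nu$ and $\min\{T,b_0\}\le\sqrt{Tb_0}$, this implies (7). ∎

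## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Adv. Neural Inform. Processing Systems* 24:2312–2320.

Azuma K (1967) Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19(3):357–367.

Chen B, Li M, Simchi-Levi D (n.d.) Dynamic pricing with infrequent inventory replenishments. *Management Sci.*, doi:10.1287/mnsc.2023.00129.

Chen B, Simchi-Levi D, Wang Y, Zhou Y (2022) Dynamic pricing and inventory control with fixed ordering cost and incomplete demand information. *Management Sci.* 68(8):5684–5703.

Chen X, Simchi-Levi D (2004a) Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: The finite horizon case. *Oper. Res.* 52(6):887–896.

Chen X, Simchi-Levi D (2004b) Coordinating inventory control and pricing strategies with random demand and fixed ordering cost: The infinite horizon case. *Math. Oper. Res.* 29(3):698–723.

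Fan X, Chen B, Olsen T, Qin H, Zhou Z (2025) Don't follow reinforcement learning blindly: Lower sample complexity of learning optimal inventory control policies with fixed ordering cost. *Production Oper. Management*, doi:10.1177/10591478251378851.

Hao Y, Xu F, Hu J (2026) Online inventory optimization via data-driven offline simulation. arXiv:2612.09479.

Hinderer K (2005) Lipschitz continuity of value functions in Markovian decision processes. *Math. Methods Oper. Res.* 62:3–22.

Jaksch T, Ortner R, Auer P (2010) Near-optimal regret bounds for reinforcement learning. *J. Machine Learning Res.* 11:1563–1600.

Kuipers L, Niederreiter H (1974) *Uniform Distribution of Sequences* (Wiley, New York).

Müller A (1997) How does the value function of a Markov decision process depend on the transition probabilities? *Math. Oper. Res.* 22(4):872–885.

Thomas LJ (1974) Price and production decisions with random demand. *Oper. Res.* 22(3):513–518.

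Xie Y, Ma W, Xin L (2024) VC theory for inventory policies. arXiv:2404.11509.

Yuan H, Luo Q, Shi C (2021) Marrying stochastic gradient descent with bandits: Learning algorithms for inventory systems with fixed costs. *Management Sci.* 67(10):6089–6115.
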